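# Semi-Supervised Learning with Kullback-Leibler Graph Regularization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning with the squared loss reduces to Laplacian linear systems, and so takes nearly linear time. Subramanya and Bilmes (2011) argued that the Kullback-Leibler (KL) divergence is a better loss for classification, but no comparable guarantee has been available for it. We give one. On any weighted, possibly directed graph with $N$ arcs, their objective with $K$ classes can be minimized to accuracy $\varepsilon$ in $NK^2\,\mathrm{polylog}(NK/\varepsilon)$ work and $K^2\,\mathrm{polylog}(NK/\varepsilon)$ parallel depth. The bounds involve no spectral gap, diameter or strong convexity parameter. The algorithm alternates over classes, solving a corrected one vs. rest problem at each step. We prove that it converges geometrically at a rate independent of the graph, because the optimal log-odds are superharmonic functions. The result extends to positive label priors, to information regularization on hypergraphs, and to the Jensen-Shannon and Hellinger losses. Finally, we show that if priors may contain zeros, the six-class problem is as hard as general linear programming.

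**Keywords:** graph-based semi-supervised learning, Kullback-Leibler divergence, alternating minimization, Laplacian solvers, parallel algorithms

## 1. Introduction

Unlabeled data is plentiful in speech, text and vision, while labels are scarce. Semi-supervised learning (SSL) tries to exploit this imbalance, and so it is most useful on very large data sets. In graph-based SSL the samples are the vertices of a similarity graph. One looks for a labeling that fits the known labels and varies little across edges.

When variation is measured by the squared loss (Zhu et al., 2003), the computational question is settled. Each class gives one Laplacian linear system. Such systems can be solved to high accuracy in nearly linear time on every graph (Spielman and Teng, 2004), and in polylogarithmic parallel depth (Peng and Spielman, 2014).

Subramanya and Bilmes (2011) proposed to give each vertex a distribution over the classes and to measure variation by the KL divergence. Related objectives are due to Corduneanu and Jaakkola (2004) and Tsuda (2005). The KL objective treats the classes jointly and accommodates soft labels and priors. It outperformed the squared loss on a range of tasks, including one with 120 million vertices.

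The available guarantees for this objective are much weaker. The measure propagation (MP) algorithm of Subramanya and Bilmes makes repeated local sweeps over the graph. The argument behind its convergence proof (Csiszár and Tusnády, 1984) gives error $O(1/n)$ after $n$ sweeps, and they conjectured a geometric rate. No such rate can make the method nearly linear, however. A sweep moves information across at most two edges, so a path with $m$ vertices can require $\Omega(m)$ sweeps. General convex solvers avoid this obstacle, but their running time bounds are at least quadratic (Lee et al., 2019).

There is also reason to expect hardness. A Newton step for the KL objective involves one Laplacian per class. These Laplacians have different weights and are coupled by a constraint at every vertex. The same structure occurs in multi-commodity flow, where two commodities already encode general linear systems and linear programs (Kyng and Zhang, 2017; Ding et al., 2022). If KL is replaced by total variation, three classes encode general linear programs (Průša and Werner, 2017).

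We show that the KL objective is nevertheless almost as easy as the squared loss. Our contributions are as follows.

1. We introduce alternating minimization over *classes*, and prove that it converges geometrically at a rate independent of the graph and its weights (Section 3).

2. We show that each step can be computed with polylogarithmically many Laplacian solves (Section 4).

3. We deduce a nearly linear time algorithm for the KL objective on arbitrary weighted directed graphs (Theorem 11). To our knowledge this is new even for two classes on an undirected graph.

4. We extend the algorithm to other divergences (Section 7.1). We also show that removing its one assumption, positivity of the priors, would give a nearly linear time algorithm for linear programming (Section 7.2).

## 2. KL Networks

Let $\mathrm Y$ be a set of $K\ge2$ classes and $\triangle$ the simplex of distributions on $\mathrm Y$. We write $u$ for the uniform distribution, $e_y$ for the point mass at $y$, and $D(p\|q)=\sum_y p(y)\log\frac{p(y)}{q(y)}$.

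**Definition 1** *A KL network is a directed graph with free vertices $V$, fixed vertices $B$, arcs $E$ and weights $w_{ij}>0$. Each $b\in B$ carries a given distribution $p_b\in\triangle$. The problem is to choose $p_i\in\triangle$ for all $i\in V$ so as to minimize*
$$\mathcal C(p)=\sum_{(i,j)\in E}w_{ij}\,D(p_i\|p_j).$$

We call $i$ the tail and $j$ the head of the arc $(i,j)$. We assume that there are no loops or isolated vertices, and that every arc has a free end. Let $m=|V|$, $N=|E|$ and $M=\sum_E w_{ij}$. For a given vertex $j$, the sums $\sum_{j\to k}$ and $\sum_{i\to j}$ run over the arcs leaving and entering $j$.

A fixed tail is a *label*, and may contain zeros. A fixed head is a *prior*. Except in Section 7.2, we assume that all entries of all priors are at least some $\beta\in(0,1/K]$. Then $\mathcal C$ is convex, lower semicontinuous, and finite when every free $p_i$ equals $u$, so it has a minimizer.

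The objective of Subramanya and Bilmes, with labels $r_1,\dots,r_l$ and entropy $H$, is
$$\mathcal C_{KL}(p)=\sum_{i=1}^l D(r_i\|p_i)+\mu\sum_{i,j}w_{ij}D(p_i\|p_j)-\nu\sum_{i=1}^m H(p_i).$$
Since $-H(p_i)=D(p_i\|u)-\log K$, this is a KL network with $\beta=1/K$, up to an additive constant. Their reformulation with two distributions per vertex is also a KL network, as are their variants with directed graphs and label priors.

Hypergraph regularizers need one extra free vertex per hyperedge. Arcs from the members into that vertex give the regularizer of Corduneanu and Jaakkola (2004). Arcs in the opposite direction give that of Tsuda (2005).

For a scalar or vector function $\delta$ on the vertices, its Dirichlet energy is
$$\mathcal E(\delta)=\sum_E w_{ij}\|\delta_i-\delta_j\|_2^2 .$$
For $a,b>0$ let $\psi(a,b)=a\log(a/b)-a+b$. This function is jointly convex and homogeneous of degree one. It satisfies
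$$\psi(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad\text{and}\qquad \psi(a,b)\le(a-b)^2\ \text{ if } a,b\ge\tfrac12. \tag{1}$$
The first bound follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$, and the second from $\partial_a^2\psi=1/a$. We can write
$$\mathcal C=\sum_y\mathcal C_y,\qquad \mathcal C_y(p)=\sum_E w_{ij}\,\psi(p_i(y),p_j(y)).$$
We use this formula to extend $\mathcal C$ to arbitrary positive vectors on $V\cup B$.

## 3. Alternating Minimization over Classes

Fix a class $y$ and a strictly positive $p$. At every vertex write $p_i=x_ie_y+(1-x_i)\tilde p_i$, where $\tilde p_i$ is the conditional distribution on the other classes. Let $d(a\|b)$ be the KL divergence between Bernoulli distributions. The chain rule gives
$$D(p_i\|p_j)=d(x_i\|x_j)+(1-x_i)D(\tilde p_i\|\tilde p_j). \tag{2}$$
With the $\tilde p_i$ held fixed, $\mathcal C$ therefore equals a constant plus
$$\Phi(x)=\sum_E w_{ij}\,d(x_i\|x_j)+\sum_{j\in V}c_jx_j,\qquad c_j=-\sum_{j\to k}w_{jk}D(\tilde p_j\|\tilde p_k). \tag{3}$$
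This is the one vs. rest problem for class $y$, with a linear correction that records how much the other classes disagree among themselves.

> **Algorithm 1: Alternating Minimization over Classes**
>
> Set $p_i=u$ for all $i\in V$, and repeat:
> 1. Choose a class $y$ uniformly at random.
> 2. Minimize (3) over $x\in(0,1)^V$.
> 3. Set $p_i\leftarrow x_ie_y+(1-x_i)\tilde p_i$ for all $i\in V$.

We analyze the algorithm on networks of the following kind.

**Definition 2** *For $\Lambda\ge1$, a network is $\Lambda$-regular if all entries of all fixed distributions are at least $e^{-\Lambda}$, and every free vertex is the head of an arc with a fixed tail.*

The required arcs may have arbitrarily small weights. Any network can be made regular by adding a tiny pseudo-count, with $\Lambda$ logarithmic in the desired accuracy (Appendix C). For the rest of this section the network is $\Lambda$-regular.

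### 3.1 Structure of the Optimum

**Lemma 3** *$\mathcal C$ has a unique minimizer $p^*$, and all its entries are at least $e^{-\Lambda}$. For each $j\in V$ there is a number $\lambda_j$ such that, for all $y$,*
$$\sum_{j\to k}w_{jk}\log\frac{p_j^*(y)}{p_k^*(y)}+\sum_{i\to j}w_{ij}\Big(1-\frac{p_i^*(y)}{p_j^*(y)}\Big)=\lambda_j. \tag{4}$$

**Proof** The arcs with fixed tails make $\mathcal C$ strictly convex, and infinite on the boundary. So the minimizer is unique and interior, and (4) is the Lagrange condition. Multiplying (4) by $p_j^*(y)$ and summing over $y$ gives $\lambda_j=\sum_{j\to k}w_{jk}D(p_j^*\|p_k^*)\ge0$.

Suppose that the smallest entry $p_j^*(y)$ is below $e^{-\Lambda}$. Then $j$ is free, no term on the left of (4) is positive, and the term with a fixed tail is negative. This contradicts $\lambda_j\ge0$. ■

Each class $y$ defines an undirected electrical network in which the arc $(i,j)$ has conductance $w_{ij}p_i^*(y)$. Its quadratic form and Laplacian are
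$$Q_y(f)=\sum_E w_{ij}\,p_i^*(y)(f_i-f_j)^2,$$
$$(\mathcal L_yf)_j=\sum_{j\to k}w_{jk}\,p_j^*(y)(f_j-f_k)+\sum_{i\to j}w_{ij}\,p_i^*(y)(f_j-f_i).$$
The next identity is the key to the analysis. It says that at the optimum, the log-odds of any class against $y$ are superharmonic in the network of $y$.

**Lemma 4 (Superharmonic Log-Odds)** *Let $R_{ij}(y)=p_i^*(y)/p_j^*(y)$. For classes $y,y'$ put $a_i=\log\big(p_i^*(y')/p_i^*(y)\big)$. Then for all $j\in V$,*
$$(\mathcal L_ya)_j=p_j^*(y)\sum_{i\to j}w_{ij}\,\psi\big(R_{ij}(y),R_{ij}(y')\big)\ \ge\ 0 .$$

**Proof** Subtracting (4) for $y$ from (4) for $y'$ gives
$$\sum_{j\to k}w_{jk}(a_j-a_k)=\sum_{i\to j}w_{ij}\big(R_{ij}(y')-R_{ij}(y)\big).$$
On an arc entering $j$ we have
$$p_i^*(y)(a_j-a_i)=p_j^*(y)\,R_{ij}(y)\log\frac{R_{ij}(y)}{R_{ij}(y')}.$$
Substitute both expressions into the definition of $\mathcal L_y$. ■

**Lemma 5 (Hardy Inequality)** *For every class $y$ and every real function $f$ that vanishes on $B$,*
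$$\sum_E w_{ij}\,\psi\big(p_i^*(y),p_j^*(y)\big)f_j^2\le 2K\Lambda\,Q_y(f).$$

**Proof** Let $h_i=K\Lambda+\sum_{y'}\log\big(p_i^*(y')/p_i^*(y)\big)$. By Lemma 3, $0<h_i\le2K\Lambda$. Since $\sum_{y'}p_j^*(y')R_{ij}(y')=1$, nonnegativity of $\psi$ and Jensen's inequality give
$$\sum_{y'}\psi\big(R_{ij}(y),R_{ij}(y')\big)\ge\sum_{y'}p_j^*(y')\,\psi\big(R_{ij}(y),R_{ij}(y')\big)\ge\psi\big(R_{ij}(y),1\big).$$
By Lemma 4 and homogeneity, for $j\in V$,
$$(\mathcal L_yh)_j\ge\sum_{i\to j}w_{ij}\,\psi\big(p_i^*(y),p_j^*(y)\big). \tag{5}$$
On each arc,
$$(f_i-f_j)^2-(h_i-h_j)\Big(\frac{f_i^2}{h_i}-\frac{f_j^2}{h_j}\Big)=h_ih_j\Big(\frac{f_i}{h_i}-\frac{f_j}{h_j}\Big)^2\ge0 .$$
Multiplying by the conductance and summing gives $Q_y(f)\ge\sum_{j\in V}(\mathcal L_yh)_jf_j^2/h_j$. Now apply (5) and $h_j\le2K\Lambda$. ■

The conductances in $Q_y$ can be exponentially smaller than the weights $w_{ij}$. Lemma 5 lets us pass from them to the original weights while losing only a factor $O(K\Lambda)$.

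**Theorem 6 (Quadratic Growth, see Appendix A)** *For every feasible $p$,*
$$\mathcal E(p-p^*)\le110\,K\Lambda\,\big(\mathcal C(p)-\mathcal C(p^*)\big).$$

### 3.2 Rate of Convergence

We now split a step towards $p^*$ into $K$ one vs. rest moves. The price of the splitting is the Dirichlet energy that Theorem 6 controls.

**Lemma 7** *Let $p$ be feasible and strictly positive, let $\delta=p^*-p$, and let $0<t\le1/4$. Define $p_i^y=p_i+t\,\delta_i(y)(e_y-p_i)$. Then $p^y$ is a candidate in the step of Algorithm 1 for class $y$, and*
$$\sum_y\big(\mathcal C(p^y)-\mathcal C(p)\big)\le-t\big(\mathcal C(p)-\mathcal C(p^*)\big)+t^2\mathcal E(\delta).$$

**Proof** Fix $y$. At every vertex write $p_i^y=\gamma_ip_i+tq_i$, where $\gamma_i=1-t-t\delta_i(y)\ge1/2$ and $q_i$ is $p_i$ with its entry $y$ replaced by $p_i^*(y)$. This shows that $p^y_i$ is positive. It sums to one, equals $p_i$ on $B$, and scales all classes other than $y$ by a common factor. Hence $p^y$ is a candidate.

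The extended $\mathcal C$ is convex and homogeneous, so $\mathcal C(p^y)\le\mathcal C(\gamma p)+t\,\mathcal C(q)$. Here $\mathcal C(q)=\mathcal C(p)+\mathcal C_y(p^*)-\mathcal C_y(p)$. By (1),
$$\begin{aligned}\mathcal C(\gamma p)&=\sum_E w_{ij}\big[\gamma_iD(p_i\|p_j)+\psi(\gamma_i,\gamma_j)\big]\\&\le(1-t)\,\mathcal C(p)-t\sum_E w_{ij}\,\delta_i(y)D(p_i\|p_j)+t^2\mathcal E(\delta(y)).\end{aligned}$$
Combine these bounds and sum over $y$. The middle term vanishes because $\sum_y\delta_i(y)=0$. ■

**Theorem 8 (Graph-Independent Geometric Convergence)** *Let $\rho=1/(440K^2\Lambda)$, and suppose that each problem (3) is solved to within additive error $\xi\ge0$. Then the iterates of Algorithm 1 satisfy*
$$\mathbb E\,\mathcal C(p^{(n)})-\mathcal C(p^*)\le(1-\rho)^n\big(\mathcal C(p^{(0)})-\mathcal C(p^*)\big)+\xi/\rho .$$

**Proof** Let $G=\mathcal C(p)-\mathcal C(p^*)$, and take $t=1/(220K\Lambda)$ in Lemma 7. By Theorem 6 the right side of that lemma is at most $-G/(440K\Lambda)$. Averaging over $y$, the expected gap after one step is at most $(1-\rho)G+\xi$. Iterate this bound. ■

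## 4. Solving the Two-Class Problem

It remains to minimize (3). We allow an arbitrary vector $c$. By a *Laplacian solve* we mean an approximate solve in a symmetric, positive definite, diagonally dominant matrix with nonpositive off-diagonal entries.

Let $\theta_j=\log\frac{x_j}{1-x_j}$ and $v_j=x_j(1-x_j)$. We add a barrier, consisting of an arc of weight $\tau$ into each free vertex from a new fixed vertex of value $1/2$. With these arcs included, the derivative of the objective with respect to $x_j$ is
$$g_j(\theta)=c_j+\sum_{j\to k}w_{jk}(\theta_j-\theta_k)+\sum_{i\to j}w_{ij}\frac{x_j-x_i}{v_j}. \tag{6}$$
Let $\mathbf V=\mathrm{diag}(v_j)$ and $\mathbf H=\mathbf V\,\partial g/\partial\theta$. Appendix B shows that $\mathbf H$ is a matrix of the kind just described. We call $\theta$ *$\tau$-centered* if $|v_jg_j(\theta)|\le\tau/1000$ for all $j\in V$.

> **Algorithm 2: Two-Class Solver**
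>
> Set $\theta=0$ on $V$ and $\tau=250(\|c\|_\infty+2\Lambda+4)$. While $\tau>\xi/m$:
> 1. Set $\tau\leftarrow\tau/1.002$, and form $\mathbf V$ and $\mathbf H$ at $\theta$.
> 2. Starting from $a=0$, repeat $a\leftarrow a-\mathbf H^{-1}\mathbf Vg(\theta+a)$ until $\theta+a$ is $\tau$-centered.
> 3. Set $\theta\leftarrow\theta+a$.

The standard analysis of path following would reduce $\tau$ by a factor $1+O(1/\sqrt N)$ at each stage. Here a constant factor is safe.

**Theorem 9 (Two-Class Solver, see Appendix B)** *Suppose that the weights sum to at most $2$, that $|\theta_b|\le\Lambda$ for $b\in B$, and that $0<\xi\le1/2$. Algorithm 2 returns $x$ with $\Phi(x)\le\inf\Phi+\xi$ after*
$$O\Big(\log^2\frac{m(\Lambda+\|c\|_\infty)}{\xi}\Big)$$
*Laplacian solves. Each matrix has $O(N)$ nonzero entries. Its condition number and the inverse of the required relative residual are polynomial in $m/\xi$.*

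## 5. Running Time and Parallelism

We count arithmetic operations on real numbers, including $\exp$ and $\log$. We use one external algorithm.

**Theorem 10 (Peng and Spielman, 2014)** *Let $\mathbf H$ be an $m\times m$ symmetric, positive definite, diagonally dominant matrix with nonpositive off-diagonal entries. Suppose it has $N$ nonzero entries and condition number at most $\kappa$. Given $r$ and $\sigma$, a randomized algorithm finds, with probability at least $1/2$, a vector $z$ with $\|z-\mathbf H^{-1}r\|_{\mathbf H}\le\sigma\|\mathbf H^{-1}r\|_{\mathbf H}$. It uses $N\,\mathrm{polylog}(m\kappa/\sigma)$ work and $\mathrm{polylog}(m\kappa/\sigma)$ depth.*

The guarantee implies $\|\mathbf Hz-r\|_\infty\le\sigma\sqrt{m\kappa}\,\|r\|_\infty$. We check this inequality and repeat the solve if it fails. Every solve therefore meets its tolerance, at the stated cost in expectation.

**Theorem 11 (Nearly Linear Time, see Appendix C)** *Consider any KL network whose priors have entries at least $\beta$. Let $0<\varepsilon\le1/2$ and $L=\log\frac{NK}{\beta\varepsilon}$. A randomized algorithm computes a feasible $p$ such that, with probability at least $1-\varepsilon/N$, every minimizer $\hat p$ satisfies*
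$$\mathcal C(p)\le\mathcal C(\hat p)+\varepsilon M\qquad\text{and}\qquad\mathcal E(p-\hat p)\le\varepsilon M .$$
*The algorithm makes $O(K^2L^4)$ Laplacian solves. Its expected work is $NK^2L^{O(1)}$ and its expected depth is $K^2L^{O(1)}$.*

The second inequality controls individual predictions, even without entropy regularization.

**Corollary 12** *Consider $\mathcal C_{KL}$ on a graph in which every connected component contains a label. Suppose that the nonzero $\mu w_{ij}$ lie in $[1/U,U]$ and that $0\le\nu\le U$. With probability at least $1-\varepsilon/N$, all the optimal class probabilities can be computed to within $\varepsilon$, in expected work $NK^2\,\mathrm{polylog}(NKU/\varepsilon)$.*

**Proof** Each free vertex $i$ is joined to a fixed vertex by a path of at most $m$ arcs, each of weight at least $1/U$. By Cauchy-Schwarz, $\|p_i-\hat p_i\|_2^2\le mU\,\mathcal E(p-\hat p)$. Since $M\le NU$, it suffices to apply Theorem 11 with accuracy $\varepsilon^2/(mNU^2)$. ■

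| Loss | Method | Work, up to logarithms |
|---|---|---|
| Squared | Laplacian solver | $NK$ |
| KL | Measure propagation | $NK$ per sweep; $\Omega(m)$ sweeps on a path |
| KL | General convex solver | bounds at least $(NK)^2$ |
| KL | This paper | $NK^2$ |

Table 1: Worst-case cost of solving a graph-based SSL problem to high accuracy.

## 6. Connections to Earlier Work

### 6.1 Fast Solvers for Graph Problems

Nearly or almost linear time algorithms are known for $p$-norm objectives (Kyng et al., 2019), flow diffusion (Chen et al., 2021), matrix scaling (Cohen et al., 2017) and convex-cost flows (Chen et al., 2022). Viewed as labeling problems, these have one scalar per vertex and edge costs that depend on the difference of two scalars. A KL network has neither property.

The work closest to Section 4 is that of Liu et al. (2026), which builds on Vladu (2025). They scale $M$-matrices in polylogarithmically many interior point steps, using an $\ell_\infty$ notion of centrality and the nonnegativity of the inverse Hessian. We use both ideas. In their problem the nonlinearity is confined to the vertices. In ours it sits on every arc, and we control it with a stronger norm. That norm is a discrete relative of the BMO norms used for backward stochastic equations with quadratic growth (Tevzadze, 2008).

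### 6.2 Class-Wise Moves and Hardy Inequalities

Algorithm 1 resembles the expansion moves of Boykov et al. (2001), which give approximate solutions to discrete labeling problems. Deriving a geometric rate from quadratic growth is a standard strategy (Necoara et al., 2019). So is deriving a Hardy inequality from a positive superharmonic function (Fitzsimmons, 2000). Theorem 6 is in the spirit of the stability theory for harmonic maps into a hemisphere (Jäger and Kaul, 1979).

The ingredients specific to this paper are the identity in Lemma 4 and the splitting in Lemma 7. Together they remove all dependence on the graph.

## 7. Discussion

### 7.1 Other Divergences

An auxiliary free vertex $z$ produces other losses exactly. The quantity
$$J_s(p,q)=\min_z\big[D(p\|z)+sD(q\|z)\big]$$
is a skewed Jensen-Shannon divergence. For $0<\alpha<1$,
$$\min_z\big[\alpha D(z\|p)+(1-\alpha)D(z\|q)\big]=-\log\sum_yp(y)^\alpha q(y)^{1-\alpha}$$
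is a multiple of the Rényi divergence. Theorem 11 applies directly to graph regularizers built from these. It also extends to
$$D_\alpha(p\|q)=\frac{1-\sum_yp(y)^\alpha q(y)^{1-\alpha}}{\alpha(1-\alpha)},$$
which for $\alpha=1/2$ is a multiple of the squared Hellinger distance.

**Corollary 13 (see Appendix D)** *Fix $\alpha\in(0,1)$, and replace $D$ by $D_\alpha$ on any set of arcs. The resulting objective can be minimized to within $\varepsilon M$, with the success probability, work and depth stated in Theorem 11.*

### 7.2 Priors with Zero Entries

A zero in a prior forbids a class at a vertex. This small change to the model makes it as expressive as linear programming.

**Theorem 14 (Hardness without Positivity, see Appendix E)** *Let $Az=b$ be a system in $n$ unknowns, with integer entries of absolute value at most $U$. Suppose that $A$ has $S$ nonzero entries and no zero row or column, and let $0<\xi<1$. In $O(S\log 2U)$ operations one can construct numbers $\mathcal C_0$ and $\varepsilon=\Theta(\xi^2/(nU)^4)$, and a KL network with six classes, weights at most $1$ and priors that contain zeros, such that:*

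*(a) if $Az=b$ has a solution in $[0,1]^n$, then $\min\mathcal C\le\mathcal C_0+\varepsilon$;*

*(b) any $p$ with $\mathcal C(p)\le\mathcal C_0+2\varepsilon$ yields, in linear time, some $z\in[0,1]^n$ with $\|Az-b\|_\infty\le\xi$.*

An $N\,\mathrm{polylog}(N/\varepsilon)$ algorithm for such networks would therefore solve these feasibility problems in nearly linear time. With slack variables, rescaling and binary search, it would do the same for all linear programs with polynomially bounded integer data and feasible region.

### 7.3 Limitations

Our work bound exceeds that of the squared loss by a factor $K$, apart from logarithms. We do not know whether this factor is needed. The constants and logarithmic factors have not been optimized, and we report no experiments. The analysis does not cover the global balance priors of Subramanya and Bilmes, or general Bregman divergences, since Lemma 4 relies on the exact form of (4).

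## 8. Conclusions

For a fixed number of classes, graph-based SSL with the KL loss costs the same as with the squared loss, up to logarithmic factors. This holds on every graph, both sequentially and in parallel. The joint multi-class optimum is reached through a short sequence of corrected one vs. rest problems, each of which reduces to Laplacian solves. If priors are allowed to forbid classes, the problem becomes as hard as linear programming.

## Appendix A. Proof of Quadratic Growth

We prove Theorem 6. We may assume that $p$ is strictly positive, since otherwise $\mathcal C(p)=\infty$.

Fix $y$. Write $x_i=p_i^*(y)$ and $p_i(y)=x_i\sigma_i$, so that $\sigma=1$ on $B$. The tangent plane of $\psi$ at $(x_i,x_j)$ is $(a,b)\mapsto a\log(x_i/x_j)+b(1-x_i/x_j)$. At the point $(x_i\sigma_i,x_j\sigma_j)$, the function $\psi$ exceeds this plane by exactly $x_i\psi(\sigma_i,\sigma_j)$.

By (4), $\langle\nabla\mathcal C(p^*),p-p^*\rangle=0$. Put $f^y=\sqrt\sigma-1$, which vanishes on $B$. Summing over arcs and classes and using (1), we obtain
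$$\mathcal C(p)-\mathcal C(p^*)\ge\sum_yQ_y(f^y). \tag{7}$$

Again fix $y$, and write $f=f^y$, $s_i=\sqrt{x_i}$ and $z_i=s_if_i=\sqrt{p_i(y)}-s_i$. Then $\delta_i=p_i(y)-x_i$ equals $2s_iz_i+z_i^2$, and
$$\delta_i-\delta_j=(2s_i+z_i+z_j)(z_i-z_j)+2z_j(s_i-s_j),$$
$$z_i-z_j=s_i(f_i-f_j)+(s_i-s_j)f_j .$$
We have $|2s_i+z_i+z_j|=|s_i+\sqrt{p_i(y)}+z_j|\le3$ and $|z_j|\le|f_j|$. Hence
$$|\delta_i-\delta_j|\le3s_i|f_i-f_j|+5|s_i-s_j|\,|f_j| .$$
Squaring and using (1),
$$(\delta_i-\delta_j)^2\le18\,x_i(f_i-f_j)^2+50\,\psi(x_i,x_j)f_j^2 .$$
Lemma 5 now gives $\mathcal E(\delta)\le(18+100K\Lambda)Q_y(f)\le110K\Lambda\,Q_y(f)$. Sum over $y$ and apply (7). ■

## Appendix B. Analysis of the Two-Class Solver

Vectors indexed by $V$ are extended by zero to the fixed vertices. Sums over arcs include the barrier arcs. Absolute values, squares and inequalities of vectors are entrywise.

For an arc $(i,j)$ put
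$$\chi=\frac{x_j-x_i}{v_j},\qquad \pi=\sqrt{v_i/v_j},\qquad \zeta=\frac{x_i-x_j}{\sqrt{v_j}} .$$
We have $dx_j/d\theta_j=v_j$ and $dv_j/d\theta_j=(1-2x_j)v_j$, and also
$$v_j+(1-2x_j)(x_i-x_j)=v_i+(x_i-x_j)^2 .$$
So the derivative of $\chi$ with respect to $\theta$ in a direction $b$ is
$$\chi'(\theta)b=\pi^2(b_j-b_i)+\zeta^2b_j. \tag{8}$$
By (6) and (8),
$$(\mathbf Hb)_j=\sum_{j\to k}w_{jk}v_j(b_j-b_k)+\sum_{i\to j}w_{ij}\big[v_i(b_j-b_i)+(x_i-x_j)^2b_j\big]. \tag{9}$$
Thus $\mathbf H$ is symmetric with nonpositive off-diagonal entries. The barrier makes its row sums at least $\tau/4$. Its diagonal entries are at most $2+\tau$, because $v_i+(x_i-x_j)^2\le1$. Consequently $\mathbf H^{-1}\ge0$, $\mathbf H^{-1}\mathbf 1\le(4/\tau)\mathbf 1$, and the condition number of $\mathbf H$ is at most $8(2+\tau)/\tau$.

We work with the two norms
$$\|r\|_*=\big\|\mathbf H^{-1}|r|\big\|_\infty,\qquad \|a\|_\diamond=\|\mathbf Ha\|_* .$$
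They satisfy
$$\|a\|_\infty\le\|a\|_\diamond,\qquad \frac{\|r\|_\infty}{2+\tau}\le\|r\|_*\le\frac4\tau\|r\|_\infty. \tag{10}$$
For the lower bound on $\|r\|_*$, note that $z=\mathbf H^{-1}|r|\ge0$ gives $|r_j|=(\mathbf Hz)_j\le\mathbf H_{jj}z_j$.

**Lemma 15** *Fix $\theta$ and $\tau$, and let $T(a)=a-\mathbf H^{-1}\mathbf Vg(\theta+a)$. On the ball $\|a\|_\diamond\le1/20$, the map $T$ is $\frac12$-Lipschitz in the norm $\|\cdot\|_\diamond$.*

**Proof** We first treat a single arc. Let $n_{ij}(a)=\pi|a_i-a_j|+|\zeta||a_j|$. Along the segment $\theta+sa$, $0\le s\le1$, differentiation in $s$ gives
$$\dot\pi=\tfrac{1-2x_i}{2}\,\pi(a_i-a_j)-\sqrt{v_i}\,\zeta a_j,\qquad \dot\zeta=\sqrt{v_i}\,\pi(a_i-a_j)+\tfrac{1-2x_i}{2}\,\zeta a_j .$$
Let $n_s$ be the value of $n_{ij}(a)$ at the point $\theta+sa$. Since $\sqrt{v_i}\le1/2$, both $|\dot\pi|$ and $|\dot\zeta|$ are at most $n_s/2$. Hence $|\dot n_s|\le\frac32\|a\|_\infty n_s\le n_s/2$ almost everywhere, and so $n_s\le2n_0$. Each of $\pi$ and $\zeta$ therefore changes by at most $n_0$ along the segment. By (8),
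$$\big|\chi'(\theta+a)b-\chi'(\theta)b\big|\le2\,n_{ij}(a)\,n_{ij}(b)+3\|b\|_\infty\,n_{ij}(a)^2, \tag{11}$$
where $n_{ij}$ is from now on evaluated at $\theta$.

Next let $\Gamma(a)_j=v_j\sum_{i\to j}w_{ij}\,n_{ij}(a)^2$. By (9),
$$2a_j(\mathbf Ha)_j-(\mathbf Ha^2)_j=\sum_{j\to k}w_{jk}v_j(a_j-a_k)^2+\sum_{i\to j}w_{ij}\big[v_i(a_i-a_j)^2+(x_i-x_j)^2a_j^2\big].$$
The right side is at least $\Gamma(a)_j/2$. Applying $\mathbf H^{-1}\ge0$ gives $\mathbf H^{-1}\Gamma(a)\le4\|a\|_\infty\mathbf H^{-1}|\mathbf Ha|-2a^2$. Thus, for every vector $a$,
$$\|\Gamma(a)\|_*\le4\|a\|_\diamond^2. \tag{12}$$

Finally, $\mathbf H\,T'(a)b=\mathbf V\big(g'(\theta)-g'(\theta+a)\big)b$. The outgoing arcs in (6) are linear in $\theta$ and cancel in this difference. By (11) and Cauchy-Schwarz,
$$|\mathbf H\,T'(a)b|\le2\sqrt{\Gamma(a)\Gamma(b)}+3\|b\|_\infty\Gamma(a).$$
Apply $\mathbf H^{-1}$, use Cauchy-Schwarz in each of its rows, and then use (12). This gives
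$$\|T'(a)b\|_\diamond\le\big(8\|a\|_\diamond+12\|a\|_\diamond^2\big)\|b\|_\diamond\le\tfrac12\|b\|_\diamond .$$
The ball is convex, so the lemma follows. ■

**Proof of Theorem 9** *Initialization.* At $\theta=0$ the barrier contributes nothing to $g$, and $|g_j|\le\|c\|_\infty+2\Lambda+4$. So the initial point is centered.

*One stage.* Suppose that $\theta$ is $1.002\tau$-centered, and reduce the barrier weight to $\tau$. The barrier contributes $\tau(x_j-\frac12)$ to $v_jg_j$. After the reduction we thus have $|v_jg_j|\le0.001002\tau+0.001\tau$. By (10),
$$\|T(0)\|_\diamond=\|\mathbf Vg(\theta)\|_*\le1/80 .$$

Let $\sigma=\tau/(12000(2+\tau))$, and perform each solve with $\ell_\infty$ residual at most $\tau\sigma/4$. By (10), the computed iterates satisfy $\|a^{(n+1)}-T(a^{(n)})\|_\diamond\le\sigma$. They remain in the ball of Lemma 15, since $\frac1{80}+\frac1{40}+\sigma\le\frac1{20}$.

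Put $\varrho_n=\|T(a^{(n)})-a^{(n)}\|_\diamond=\|\mathbf Vg(\theta+a^{(n)})\|_*$. Lemma 15 gives $\varrho_{n+1}\le\frac12(\varrho_n+\sigma)+\sigma$, and so
$$\varrho_n\le2^{-n}/80+3\sigma .$$
After $O(\log(1/\sigma))$ iterations, $\varrho_n\le6\sigma$. Moving from $\theta$ to $\theta+a^{(n)}$ changes each $v_j$ by a factor of at most $e^{1/20}<2$. By (10), the new point has $|v_jg_j|\le12(2+\tau)\sigma=\tau/1000$, so it is centered.

*Cost.* Throughout the algorithm $\tau\ge\xi/(2m)$, so $1/\sigma=O(m/\xi)$. Every right-hand side has $\ell_\infty$ norm at most $2+\tau$, so a relative residual of order $\sigma^2$ suffices. There are $O(\log(m(\Lambda+\|c\|_\infty)/\xi))$ stages, each with $O(\log(m/\xi))$ solves.

*Accuracy.* At the final point, $v_j\,\partial_j\Phi=\tau(\frac12-x_j)+\epsilon_j$ with $|\epsilon_j|\le\tau/1000$, where $\partial_j=\partial/\partial x_j$. Dividing by $1-x_j$ gives $x_j\,\partial_j\Phi\le\tau$. Dividing by $-x_j$ gives $(x_j-1)\,\partial_j\Phi\le\tau$. Hence $(x_j-\hat x_j)\,\partial_j\Phi\le\tau$ for every $\hat x_j\in[0,1]$. By convexity, $\Phi(x)-\inf\Phi\le m\tau\le\xi$. ■

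## Appendix C. Proof of the Running Time Bound

We prove Theorem 11. Scale the weights so that $M=1$. Let $\eta=e^{-c_0L}$, where $c_0$ is a sufficiently large absolute constant, and define
$$\mathcal C_\eta(p)=\mathcal C(p)+\eta\sum_{j\in V}\sum_y\log\frac1{p_j(y)} .$$

*Regularity.* For $j\in V$ let $t_j(y)=\eta+\sum_{b\to j,\ b\in B}w_{bj}\,p_b(y)$. Replace all arcs from fixed vertices to $j$ by one arc of weight $\|t_j\|_1$, whose tail is a new fixed vertex with distribution $t_j/\|t_j\|_1$. Discard any fixed vertex that becomes isolated.

The objective of the new network is $\mathcal C_\eta$ plus a constant. It has at most $3N$ arcs, and its total weight is $1+mK\eta\le2$. All its fixed entries are at least $\eta/2$, so it is $\Lambda$-regular with $\Lambda=\log(2/\eta)=O(L)$. On functions that vanish at the fixed vertices, its Dirichlet energy dominates the original one. Let $p^*$ be its minimizer.

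*The algorithm.* Run Algorithm 1 on the new network for
$$n=\big\lceil\rho^{-1}\log(4L/\eta^2)\big\rceil=O(K^2L^2)$$
steps. Solve each subproblem by Algorithm 2 with $\xi=\rho\eta^2/2$. If a step would increase the objective, keep the old point.

At the uniform starting point, $\mathcal C\le\log(1/\beta)$ and $\mathcal C_\eta\le2L$. Also $\mathcal C_\eta\ge0$ everywhere. By Theorem 8 the expected final gap is at most $\eta^2$. By Markov's inequality the output $p$ satisfies
$$\mathcal C_\eta(p)\le\mathcal C_\eta(p^*)+\eta \tag{13}$$
with probability at least $1-\eta\ge1-\varepsilon/N$.

*Accuracy.* Assume (13). Let $\hat p$ be any minimizer of $\mathcal C$, and put $p'_i=(1-\eta)\hat p_i+\eta u$ on $V$. By convexity,
$$\mathcal C(\hat p)\le\mathcal C_\eta(p^*)\le\mathcal C_\eta(p')\le\mathcal C(\hat p)+\omega,\qquad\omega=\eta\log\tfrac1\beta+\eta mK\log\tfrac K\eta .$$
Therefore $\mathcal C(p)\le\mathcal C(\hat p)+\omega+\eta$. Apply Theorem 6 to both $p$ and $p'$, and note that $\mathcal E(p'-\hat p)\le4\eta^2$. This gives
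$$\mathcal E(p-\hat p)\le3\big[110K\Lambda(\eta+\omega)+4\eta^2\big].$$
Both errors are $O(c_0^2NK^2L^2\eta)$, which is at most $\varepsilon$ for large $c_0$.

*Cost.* Every iterate has $\mathcal C_\eta\le2L$, so all its entries satisfy $\log(1/p_j(y))\le2L/\eta$. In (3) we thus have $D(\tilde p_j\|\tilde p_k)\le2L/\eta$ and $\|c\|_\infty\le4L/\eta$. By Theorem 9 each step makes $O(L^2)$ Laplacian solves, which gives $O(K^2L^4)$ in total.

We store each $p_i$ as an unnormalized vector together with its sum, and we store $D(p_i\|p_j)$ on each arc. A step changes only one entry of each vector. By (2), forming $c$ and updating the stored divergences take $O(1)$ operations per arc. Initialization and output take $O(NK)$ operations. All these operations have logarithmic depth, so Theorem 10 gives the stated work and depth. ■

## Appendix D. Reduction for $\alpha$-Divergences

We prove Corollary 13. Constants here may depend on $\alpha$. Both $D_\alpha$ and $J_s$ have the form $\sum_yq(y)f(p(y)/q(y))$ with $f(1)=f'(1)=0$. For $D_\alpha$ we have $f''(r)=r^{\alpha-2}$. For $J_s$ the minimizer is $z=(p+sq)/(1+s)$, and $f''(r)=s/(r(r+s))$.

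We discretize an integral representation by the trapezoidal rule (see Trefethen and Weideman, 2014). The function $\varphi(t)=e^{\alpha t}/(1+e^t)$ has Fourier transform $\pi/\sin(\pi(\alpha-\mathrm i\omega))$, whose modulus is at most $\pi/\sinh(\pi|\omega|)$. Also $e^{\alpha t}/(r+e^t)=r^{\alpha-1}\varphi(t-\log r)$. For a step $h\le1$, Poisson summation therefore gives
$$\frac{h\sin\pi\alpha}{\pi}\sum_{t\in h\mathbb Z}\frac{e^{\alpha t}}{r(r+e^t)}=r^{\alpha-2}\big(1+O(e^{-2\pi^2/h})\big),$$
uniformly in $r>0$. Integrate twice from $r=1$. Since $D_\alpha$ is bounded,
$$\frac{h\sin\pi\alpha}{\pi}\sum_{t\in h\mathbb Z}e^{(\alpha-1)t}J_{e^t}(p,q)=D_\alpha(p\|q)+O(e^{-2\pi^2/h}).$$
For $s=e^t$ we have
$$J_s\le\log(1+s)+s\log(1+1/s)\le(2+|t|)\min(1,e^t),$$
so the terms of the sum decay exponentially in $|t|$.

Take $h=\Theta(1/L)$ and keep only the terms with $|t|\le O(L)$. This approximates $D_\alpha$ to within $\varepsilon/4$ on all positive pairs, and by continuity on all of $\triangle\times\triangle$. The approximation is a positive combination of $O(L^2)$ terms $J_s$, each of which is one auxiliary free vertex with two incoming arcs.

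The resulting network has $O(NL^2)$ arcs, total weight $Me^{O(L)}$, and no new priors. Solving it to additive error $\varepsilon M/2$ by Theorem 11 proves the corollary. ■

## Appendix E. Reduction from Linear Programming

We prove Theorem 14. The first step is standard (Itai, 1978; Ding et al., 2022).

*Reduction to additions.* Let $R=(n+1)U$. Introduce variables $\zeta_0$, $o$ and $\zeta_j,\zeta_j'$ for $1\le j\le n$, with the equations
$$\zeta_0=1/R,\qquad\zeta_j+\zeta_j'=\zeta_0,\qquad o+o=o .$$
Write row $i$ as $\sum_jA_{ij}\zeta_j-b_i\zeta_0=0$, and move the negative terms to the right. Each side is now a nonnegative integer combination whose coefficients sum to at most $R$. Compute each side by doubling and adding, with a new variable for every addition, and use $o$ for an empty side. Then impose $\text{left}+o=\text{right}$.

This gives one constant equation and $O(S\log2U)$ equations of the form $\zeta+\zeta'=\zeta''$. A solution $z\in[0,1]^n$ of $Az=b$ gives a solution of these with $\zeta_j=z_j/R$ and all variables in $[0,1]$.

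Conversely, suppose that nonnegative values satisfy every equation to within $\sigma$. By induction, a computed combination with coefficient sum $k$ has error at most $(k-1)\sigma$. So each row holds to within $O(R\sigma)$. Also $\zeta_j\le1/R+2\sigma$. Hence $z_j=\min(1,R\zeta_j)$ satisfies
$$\|Az-b\|_\infty=O(R^2\sigma). \tag{14}$$

*A gadget.* Let $\mathrm Y=\{1,2,3,\bar1,\bar2,\bar3\}$. We *confine* a free vertex to a set $T\subset\mathrm Y$ by giving it an arc to the uniform prior on $T$. Finite cost then forces its support into $T$. We give all confining arcs together a total weight of $\varepsilon/2$, so their total cost, when finite, lies in $[0,\varepsilon]$.

To *require* $q(T)=\gamma$ at a free vertex $q$, where $0<\gamma<1$, add vertices $p$ and $p'$ confined to $T$ and to its complement. Give them arcs into $q$ of weights $\gamma$ and $1-\gamma$. Their supports are disjoint, so
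$$\gamma D(p\|q)+(1-\gamma)D(p'\|q)=H(\gamma,1-\gamma)+D\big(\gamma p+(1-\gamma)p'\,\big\|\,q\big). \tag{15}$$
If $q(T)=\gamma$, the last term vanishes when $p$ and $p'$ are the conditional distributions of $q$.

*The network.* Create a free vertex $q$ for each variable and for each addition. We regard $3q(1),3q(2),3q(3)$ as three registers, and impose the following requirements.

1. At each of these vertices, $q(\{k,\bar k\})=1/3$ for $k=1,2,3$.
2. At a variable vertex, $q(\{1,\bar2\})=q(\{2,\bar3\})=1/3$. This makes its registers equal, and their common value represents the variable.
3. At the vertex for $\zeta_0$, $q(\{1\})=1/(3R)$.
4. At an addition vertex, $q(\{1,2,\bar3\})=1/3$. This says that $q(1)+q(2)=q(3)$.
5. If a variable occupies position $k$ of an addition, both vertices get another copy of the requirement $q(\{k,\bar k\})=1/3$. The two copies *share* the vertex confined to $\{k,\bar k\}$. This makes the two $k$-th registers equal.

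Let $\mathcal C_0$ be the sum of the entropies in (15) over all requirements. Given an exact solution, load its values into the registers and give each confined vertex the corresponding conditional distribution. Then every divergence on the right of (15) vanishes. This proves (a).

If $\mathcal C\le\mathcal C_0+2\varepsilon$, each of those divergences is at most $2\varepsilon$. Pinsker's inequality gives $\|q-\gamma p-(1-\gamma)p'\|_1\le2\sqrt\varepsilon$ for every requirement. The first registers of the variable vertices are nonnegative, and they therefore satisfy every equation to within $O(\sqrt\varepsilon)$. Taking $\varepsilon$ to be a small constant times $\xi^2/R^4$, part (b) follows from (14). ■

## References

Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23, 2001.

L. Chen, R. Peng, and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. In *FOCS*, 2021.

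L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *FOCS*, 2017.

A. Corduneanu and T. Jaakkola. Distributed information regularization on graphs. In *NIPS*, 2004.

I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1, 1984.

M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

P. J. Fitzsimmons. Hardy's inequality for Dirichlet forms. *Journal of Mathematical Analysis and Applications*, 250, 2000.

A. Itai. Two-commodity flow. *Journal of the ACM*, 25, 1978.

W. Jäger and H. Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Mathematica*, 28, 1979.

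R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

R. Kyng, R. Peng, S. Sachdeva, and D. Wang. Flows in almost linear time via adaptive preconditioning. In *STOC*, 2019.

Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. In *COLT*, 2019.

C.-H. Liu, A. Sidford, and T.-W. Tu. Near-optimal parallel $M$-matrix scaling. arXiv:2610.22302, 2026.

I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175, 2019.

R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *STOC*, 2014. Theorem 1.2 of arXiv:1311.3286.

D. Průša and T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39, 2017.

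D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

A. Subramanya and J. Bilmes. Semi-supervised learning with measure propagation. *Journal of Machine Learning Research*, 12:3311–3370, 2011.

R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 118, 2008.

L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56, 2014.

K. Tsuda. Propagating distributions on a hypergraph by dual information regularization. In *ICML*, 2005.

A. Vladu. Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. In *STOC*, 2025.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
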